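# The Gradient-Field Embedding on Arbitrary Riemannian Manifolds and Two Obstructions to Improving It

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartmann, Li and Mio base principal component analysis on a Riemannian manifold $M$ on the map $\Phi_t(y)=\nabla_xk_t(\cdot,y)$ into the space of $L^2$ vector fields. They prove that it is an embedding when $M$ is complete and has bounded geometry. We remove both hypotheses. For the minimal heat kernel of any connected Riemannian manifold and any $t>0$, the distance $\|\Phi_t(z)-\Phi_t(y)\|$ has a positive lower bound as $z$ ranges outside a neighborhood of $y$, and $\Phi_t$ is an embedding. Two constructions, valid in each dimension $d\ge2$, limit further improvement. First, there is a complete manifold of finite volume that is not embedded, at any scale, by finitely many PC-scores, heat-kernel anchors or $L^2$ eigenfunctions. Second, there is a critical constant $\kappa_d\in(0,\infty)$. Among closed manifolds containing a Euclidean ball of radius $r$ about $y$, the lower bound outside that ball is uniform if $t<\kappa_dr^2$ and is not uniform if $t>\kappa_dr^2$.

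*Keywords:* Heat kernel embedding, diffusion distance, principal component analysis, Feller property, manifolds with handles.

*2020 Mathematics Subject Classification:* 58J35, 58J65, 62R30

## 1 Introduction

Linear statistics can be carried out on a manifold once its points are represented in a Hilbert space. Hartmann, Li and Mio [8] represent $y\in M$ by the vector field
$$\Phi_t(y)=\nabla_xk_t(\cdot,y)\in\mathfrak X_2(M),$$
where $k_t$ is the heat kernel and $\mathfrak X_2(M)$ is the space of $L^2$ vector fields. Their embedding theorem guarantees that this representation retains the topology of $M$. It assumes completeness, bounds on the curvature and all its derivatives, and a positive injectivity radius. This paper determines how far these assumptions can be weakened and shows that two natural strengthenings of the conclusion are false.

The issue is whether $\Phi_t(y_n)$ can converge to $\Phi_t(y)$ while $y_n$ leaves every compact set. Under bounded geometry, Gaussian estimates prevent this. More generally, it is easily excluded if $M$ has the Feller property, since then $k_t(\cdot,y_n)\to0$ locally. On other manifolds, Brownian motion can return from infinity in bounded time [3, 15]. It may arrive at a random place after a random delay, and its law at time $t$ might then imitate that of a motion started at $y$.

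We prove that this never happens. On every connected Riemannian manifold, complete or not, $\Phi_t$ is an embedding for all $t>0$ (Theorem 3.3). The same holds for $y\mapsto k_t(\cdot,y)\in L^2(M)$, so the diffusion distance at any single time induces the manifold topology. The proof rests on a time-halving lemma: if a limit of heat kernels is bounded from time $T$ on, then no heat enters it from infinity after time $T/2$.

The imitation can nevertheless come very close. In dimension $d\ge2$, we attach handles on which a single point reproduces, to any accuracy, an average of two delayed heat kernels. Infinitely many such handles give a complete manifold of finite volume that no map $(P_sf_1,\dots,P_sf_m)$ embeds, where $P_s$ is the heat semigroup and $f_i\in L^2(M)$ (Theorem 5.2). This covers every finite set of PC-scores and every heat-kernel version of RiePCA, the finite-anchor reduction of [8].

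Finitely many handles give closed manifolds in which the geometry of a sufficiently small ball about $y$ is fixed, $z$ is arbitrarily far from $y$, and $\Phi_t(z)$ is arbitrarily close to $\Phi_t(y)$ (Proposition 6.2). Consequently, a Euclidean ball of radius $r$ controls the separation only up to a critical scale $t=\kappa_dr^2$ (Theorem 6.3).

Heat kernel embeddings of closed manifolds go back to Bérard, Besson and Gallot [4], and were extended to compact RCD spaces by Ambrosio, Honda, Portegies and Tewodrose [1]. Diffusion distances were introduced in data analysis by Coifman and Lafon [6]. Portegies [16] showed that finitely many heat kernels, or finitely many eigenfunctions, embed any closed manifold. To our knowledge, no earlier embedding theorem for these maps covers all complete manifolds.

Several of our tools are classical. The halving lemma uses the energy of excessive functions from potential theory. Small handles were studied by Chavel and Feldman [5], and the profile of ours is modeled on the rapidly shrinking cusps that violate the Feller property [3, 15]. Lemma 6.1 is a dual form of controllability by non-negative controls, for which a positive waiting time was found in [11, 14].

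**Organization.** Section 2 collects facts about the heat kernel, and Section 3 proves the embedding theorem. Section 4 introduces the handles. Section 5 uses them to rule out finite-dimensional reductions, and Section 6 to establish the critical scale. Section 7 discusses what remains open. The estimates for a single handle are proven in the Appendix.

## 2 Preliminaries

Manifolds are smooth, connected and without boundary. We write $\|\cdot\|_p$ for $L^p$ norms of functions, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(M)$, and $\|\cdot\|$ for the norm of $\mathfrak X_2(M)$. Let $k_t$ be the minimal heat kernel, which is the usual one when $M$ is complete. Its semigroup $P_t$ is associated with the energy $\|\nabla f\|^2$ on $W_0^{1,2}(M)$. Set
$$\Psi_t(y)=k_t(\cdot,y),\qquad \Phi_t(y)=\nabla\Psi_t(y).$$
We use the following standard facts; see [7], and [12] for (iii).

**(i)** The kernel is smooth, positive and symmetric, and has mass at most $1$. The map $\Psi_t\colon M\to L^2(M)$ is smooth, and $\Psi_{t+h}=P_h\Psi_t$. The operator $P_h$ is an injective contraction of $L^2(M)$ with values in $W^{1,2}_0(M)$. It does not increase energy, and
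$$\|\nabla P_hf\|\le(2eh)^{-1/2}\|f\|_2.\tag{1}$$
In particular, $\Phi_t$ is smooth, and $\|\Phi_t(z)-\Phi_t(y)\|$ is non-increasing in $t$.

**(ii)** If $\varphi\in C_c^\infty(M)$, then $P_s\varphi\to\varphi$ in $C^\infty_{\rm loc}$ as $s\to0$, and
$$\|P_s\varphi-\varphi\|_\infty\le s\|\Delta\varphi\|_\infty.\tag{2}$$

**(iii)** Let $B(x,\rho)$ be bi-Lipschitz to a Euclidean ball of radius $\rho$. If $u\ge0$ solves the heat equation on $(s-\rho^2,s]\times B(x,\rho)$ and has mass at most $1$ at each time, then
$$u(s,x)\le C\rho^{-d},\tag{3}$$
where $C$ depends only on $d$ and the bi-Lipschitz constant. Hence non-negative solutions of mass at most $1$ on a fixed space-time domain are precompact in $C^\infty_{\rm loc}$. Applying (3) at $y$ also shows that, for each $y\in M$ and $T>0$,
$$\sup\{k_s(z,y): s\ge T,\ z\in M\}<\infty.\tag{4}$$

**(iv)** The Dirichlet heat kernels of an increasing open exhaustion of $M$ increase to $k_t$. Complete manifolds of finite volume are stochastically complete, meaning that $k_t$ has mass $1$. If $d\ge2$, removing finitely many points does not change $k_t$.

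**Lemma 2.1.** *Let $M$ be stochastically complete, and let $\Omega_j$ be an increasing open exhaustion of $M$. Suppose that $\Omega_j$ is also, isometrically, an open subset of a manifold $M_j$ with heat kernel $k^j$. Then, for each $x\in M$, $k^j_s(x,x')\to k_s(x,x')$ locally uniformly in $(s,x')\in(0,\infty)\times M$.*

*Proof.* Both $k_s^j(x,\cdot)$ and $k_s(x,\cdot)$ have mass at most $1$ and dominate the Dirichlet kernel of $\Omega_j$, whose mass tends to $1$. Their difference therefore tends to zero in $L^1_{\rm loc}(M)$. The precompactness in (iii) completes the proof. ∎

## 3 The Gradient-Field Embedding

In this section, $M$ is an arbitrary Riemannian manifold of dimension $d\ge1$. An *embedding* is an immersion that is a homeomorphism onto its image. We use twice the fact that, given a neighborhood $O$ of $y$, every smooth germ at $y$ is the germ of some $\varphi\in C_c^\infty(O)$ with integral zero.

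**Lemma 3.1.** *For each $t>0$, $\Phi_t$ is an immersion.*

*Proof.* Let $v\in T_yM$ and $w_s=d(\Psi_s)_y(v)$. Then $w_t=P_{t-s}w_s$ for $s<t$, and $d(\Phi_t)_y(v)=\nabla w_t$. If this field vanishes, the spectral measure of $w_t$ is concentrated at $0$. The same is then true of $w_s$, so $w_s=w_t$ is a constant function. For $\varphi\in C_c^\infty(M)$ with integral zero,
$$d(P_s\varphi)_y(v)=\langle w_s,\varphi\rangle=0.$$
Letting $s\to0$ gives $d\varphi_y(v)=0$. Hence $v=0$. ∎

The next lemma is the main step.

**Lemma 3.2 (Time halving).** *Let $y_n\in M$, and suppose that $k_s(x,y_n)\to U(s,x)$ in $C^\infty_{\rm loc}((0,\infty)\times M)$. If $U\le C_0$ on $[T,\infty)\times M$, where $T>0$, then*
$$U(s)\in L^2(M)\quad\text{and}\quad U(s+h)=P_hU(s)$$
*for all $s\ge T/2$ and $h>0$.*

*Proof.* The limit $U$ is a non-negative solution of the heat equation. By Fatou's lemma,
$$P_hU(s)\le U(s+h)\qquad(s,h>0).\tag{5}$$
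Fix $s\ge T/2$ and put $f_n=\Psi_s(y_n)$. For $s'\ge T/2$, symmetry of the kernel and (5) give
$$\int_M U(s')f_n\,dvol=(P_sU(s'))(y_n)\le U(s+s',y_n)\le C_0.\tag{6}$$
Taking $s'=s$ and applying Fatou's lemma again, we obtain $\|U(s)\|_2^2\le C_0$. This holds for every $s\ge T/2$.

It remains to show that (5) is an equality. Let $G=\int_0^\infty e^{-\sigma}P_\sigma\,d\sigma$ be the resolvent, and define
$$p=\int_0^\infty e^{-\sigma}U(s+\sigma)\,d\sigma\in L^2(M),\qquad \psi_h=\frac{p-e^{-h}P_hp}{h}.$$
By (5), $e^{-h}P_hp\le p$ for all $h>0$. Thus
$$\psi_h\ge0,\qquad G\psi_h=\frac1h\int_0^he^{-\sigma}P_\sigma p\,d\sigma\le p.$$
Moreover, $p\le\liminf_n Gf_n$ pointwise by Fatou's lemma, and $\langle p,f_n\rangle\le C_0$ by (6). Consequently,
$$\langle\psi_h,p\rangle\le\liminf_n\langle\psi_h,Gf_n\rangle=\liminf_n\langle G\psi_h,f_n\rangle\le\liminf_n\langle p,f_n\rangle\le C_0.$$
If $\nu$ is the spectral measure of $p$ for $-\Delta$, this says that
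$$\int_0^\infty\frac{1-e^{-h(1+\lambda)}}{h}\,d\nu(\lambda)\le C_0.$$
Letting $h\to0$ shows that $p\in W_0^{1,2}(M)$.

Since $U$ solves the heat equation, $(1-\Delta)p=U(s)$ in the sense of distributions. The only solution of this equation in $W_0^{1,2}(M)$ is $GU(s)$. Therefore,
$$\int_0^\infty e^{-\sigma}\big(U(s+\sigma)-P_\sigma U(s)\big)\,d\sigma=0.$$
The integrand is continuous and non-negative, so it vanishes. ∎

**Theorem 3.3.** *Let $M$ be any connected Riemannian manifold and $t>0$. For each $y\in M$ and each neighborhood $O\neq M$ of $y$,*
$$\inf_{z\notin O}\|\Phi_t(z)-\Phi_t(y)\|>0.\tag{7}$$
*The map $\Phi_t\colon M\to\mathfrak X_2(M)$ is an embedding.*

*Proof.* Inequality (7) implies that $\Phi_t$ is injective with continuous inverse. By Lemma 3.1, it suffices to prove (7).

Suppose that $y_n\notin O$ and $\Phi_t(y_n)\to\Phi_t(y)$. After passing to a subsequence, $k_s(x,y_n)$ converges in $C^\infty_{\rm loc}$ to a solution $U(s,x)$. Put $w(s)=U(s)-\Psi_s(y)$. For $s\ge t$, fact (i) gives $\Phi_s(y_n)\to\Phi_s(y)$, so $\nabla w(s)=0$. Since $w$ solves the heat equation, it equals a single constant $c$ on $[t,\infty)\times M$.

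We claim that if $w=c$ on $[T,\infty)\times M$, then $w=c$ on $[T/2,\infty)\times M$. By (4), $U$ is bounded on $[T,\infty)\times M$. Lemma 3.2 then gives $w(s)\in L^2(M)$ and $w(s+h)=P_hw(s)$ for $s\ge T/2$. Taking $s=T$ shows that $c\in L^2(M)$ and $P_hc=c$. For $s\ge T/2$, it follows that
$$P_T(w(s)-c)=w(s+T)-c=0.$$
Since $P_T$ is injective, $w(s)=c$, as claimed.

By iteration, $w(s)=c$ for all $s>0$. Choose $\varphi\in C_c^\infty(O)$ with integral zero and $\varphi(y)=1$. Then
$$\lim_n P_s\varphi(y_n)-P_s\varphi(y)=\int_M c\,\varphi\,dvol=0.$$
On the other hand, $\varphi(y_n)=0$, so (2) gives
$$P_s\varphi(y)-P_s\varphi(y_n)\ge1-2s\|\Delta\varphi\|_\infty.$$
This is a contradiction for small $s$. ∎

**Remark 3.4.** By (1), $\Phi_{2t}$ is the composition of $\Psi_t$ with the bounded linear map $\nabla P_t$. Hence $\Psi_t\colon M\to L^2(M)$ is also an embedding. In particular, the diffusion distance $\|\Psi_t(y)-\Psi_t(z)\|_2$ induces the topology of $M$.

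## 4 Handles with a Prescribed Delay

From now on, $d\ge2$. Let $g_S$ be the round metric on $S^{d-1}$. Fix two smooth positive functions on $\mathbb R$:

- $\alpha$, with $\alpha'>0$, $\alpha(x)=e^x/2$ for $x\le0$, and $\alpha(x)=x$ for $x\ge1$;
- $\beta$, which is even and satisfies $\beta(x)=e^{|x|}$ for $|x|\ge1$.

Let $N$ be a closed $d$-manifold, let $a\ne b$ be points of $N$, and let $\tau\ge0$. For small $\varepsilon>0$, set
$$\ell=(d-1)\tau\varepsilon^{-2}+\varepsilon^{-3/2}.$$
In polar coordinates about $a$, the metric is $dr^2+r^2g_r$, with $g_r=g_S+O(r^2)$. Replace $B(a,3\varepsilon)$ by the cylinder $[-\varepsilon\ell,3\varepsilon)\times S^{d-1}$, with metric
$$
\begin{cases}
dr^2+r^2\big(\chi(r/\varepsilon)g_r+(1-\chi(r/\varepsilon))g_S\big),&\varepsilon\le r<3\varepsilon,\\[2pt]
dr^2+\varepsilon^2\alpha(r/\varepsilon)^2g_S,&0\le r\le\varepsilon,\\[2pt]
dr^2+\tfrac14\varepsilon^2e^{-2\ell}\beta(r/\varepsilon+\ell)^2g_S,&-\varepsilon\ell\le r\le0.
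\end{cases}
$$
Here $\chi$ is a fixed cutoff, equal to $0$ near $1$ and to $1$ near $3$. Do the same at $b$, and identify the two spheres $\{r=-\varepsilon\ell\}$. The result is a smooth closed manifold $N_\varepsilon$, whose heat kernel we denote by $k^\varepsilon$.

We call the union of the two cylinders the *handle*, and their common sphere the *waist*. Let $z_\varepsilon$ be a point on the waist. The handle has volume $O(\varepsilon^d)$ and contains $B(z_\varepsilon,\varepsilon^{-1/2})$. Brownian motion from $z_\varepsilon$ is driven out of the handle in time close to $\tau$, on either side with equal probability. The following lemma, proven in the Appendix, makes this precise.

**Lemma 4.1.** *For $s>\tau$, let $m_s=\frac12(\Psi_{s-\tau}(a)+\Psi_{s-\tau}(b))\in L^2(N)$. There is $\gamma\ge1$, depending only on $d$, such that the following hold as $\varepsilon\to0$, for all $x,x'\in N\setminus\{a,b\}$:*

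1. *$k_s^\varepsilon(x,x')\to k_s(x,x')$ if $s>0$;*
2. *$k_s^\varepsilon(x,z_\varepsilon)\to m_s(x)$ if $s>\tau$;*
3. *$k^\varepsilon_{2s}(z_\varepsilon,z_\varepsilon)\to\|m_s\|_2^2$ if $s>\gamma\tau$.*

To keep track of repeated attachments, define a *relation* among points $x_i$ to be a strict inequality
$$\Big\|\sum_i c_i\Psi_{s_i}(x_i)\Big\|_2<\eta$$
with finitely many terms. The square of the left side is $\sum_{i,j}c_ic_jk_{s_i+s_j}(x_i,x_j)$. Thus a relation involves only finitely many values of the heat kernel, and it makes sense on any manifold containing the $x_i$.

**Proposition 4.2.** *Let $N$ be closed, and suppose that finitely many relations hold among the points of a finite set $Z\subseteq N$. Let $a,b\in Z$, possibly equal, and let $O$ be a neighborhood of $\{a,b\}$. Let $\tau\ge0$, $s>\gamma\tau$ and $\delta>0$. One can replace two closed balls in $O\setminus Z$ by a handle, with a point $z$ on its waist, so that in the new manifold:*

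1. *the handle has volume less than $\delta$ and contains $B(z,1/\delta)$;*
2. *the given relations still hold;*
3. *$\|\Psi_s(z)-\frac12\Psi_{s-\tau}(a)-\frac12\Psi_{s-\tau}(b)\|_2<\delta$.*

*Proof.* Choose distinct $a',b'\in O\setminus Z$ such that $\Psi_{s-\tau}(a')$ and $\Psi_{s-\tau}(b')$ lie at distance less than $\delta$ from $\Psi_{s-\tau}(a)$ and $\Psi_{s-\tau}(b)$, respectively. Attach the handle at $a'$ and $b'$.

For small $\varepsilon$, the first property holds by construction and the second by Lemma 4.1(1). For the third, expand the square of the norm in values of $k^\varepsilon$. By Lemma 4.1, it converges to
$$\tfrac14\|\Psi_{s-\tau}(a')+\Psi_{s-\tau}(b')-\Psi_{s-\tau}(a)-\Psi_{s-\tau}(b)\|_2^2<\delta^2,$$
where the norm is computed in $N$. ∎

## 5 Failure of Finite-Dimensional Reduction

We consider maps of the form
$$F=(P_sf_1,\dots,P_sf_m)\colon M\to\mathbb R^m,\qquad s>0,\quad f_i\in L^2(M).\tag{8}$$
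These are exactly the compositions of $\Psi_s$ with bounded linear maps into $\mathbb R^m$. Up to translation, they include:

- any finite set of PC-scores of [8], for any measure whose covariance is defined, because $\Phi_t=\nabla P_{t/2}\Psi_{t/2}$;
- the RiePCA map $y\mapsto(\nabla_xk_t(x_1,y),\dots,\nabla_xk_t(x_q,y))$ for any finite set of anchors, because $k_t(x,y)=\langle\Psi_{t/2}(x),\Psi_{t/2}(y)\rangle$;
- any finite family of heat kernels $k_{t_i}(x_i,\cdot)$ or of $L^2$ eigenfunctions.

We first record a standard consequence of unique continuation.

**Lemma 5.1.** *Let $N$ be closed, $O\subseteq N$ non-empty and open, and $s>0$. For every $y\in N$, $\Psi_s(y)$ lies in the closed affine hull of $\Psi_s(O)$.*

*Proof.* Suppose that $f=\sum f_i\phi_i$ is orthogonal to $\Psi_s(O)$, where the $\phi_i$ are orthonormal eigenfunctions with eigenvalues $\lambda_i$. The function
$$\sum_i e^{-\lambda_is}f_i\phi_i(x)\cosh(\xi\sqrt{\lambda_i})$$
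is harmonic on $N\times\mathbb R$ and has zero Cauchy data on $O\times\{0\}$. It vanishes by unique continuation [2], so $f=0$. Thus $\Psi_s(O)$ has dense linear span.

All heat kernels on $N$ have integral $1$. Hence, in linear combinations converging to $\Psi_s(y)$, the sum of the coefficients tends to $1$. Dividing by that sum gives affine combinations. ∎

**Theorem 5.2.** *For each $d\ge2$, there is a complete $d$-manifold $M$ of finite volume on which no map $F$ of the form (8) is a homeomorphism onto its image. More precisely, for every such $F$:*

1. *the closure of $F(M)$ has non-empty interior in the affine hull of $F(M)$;*
2. *there is a non-empty open set of points $y\in M$ such that $F(y)=\lim F(x_n)$ for some sequence $x_n$ leaving every compact set.*

*Proof.* We construct closed manifolds $M_n$, together with sets $O_n\subseteq M_n$ that are finite unions of small open balls with disjoint closures. Put $K_n=M_n\setminus O_n$. Begin with $M_1=S^d$ and a single ball $O_1$.

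Given $M_n$ and $O_n$, choose a finite set $Y_n\subseteq K_n$ that contains the earlier sets $Y_j$ and is $1/n$-dense for the intrinsic metric of $K_n$. By Lemma 5.1, there is a finite set $S_n\subseteq O_n$, containing the centers of the balls, such that each $y\in Y_n$ satisfies a relation
$$\Big\|\Psi_{1/n}(y)-\sum_{x\in S_n}c_x\Psi_{1/n}(x)\Big\|_2<\frac1n,\qquad\sum_{x\in S_n}c_x=1.\tag{9}$$
Let $A_n\ge1$ be the largest value of $\sum|c_x|$ among the relations (9) chosen up to this stage.

Apply Proposition 4.2 with $\tau=0$ successively to all pairs $a,b\in S_n$, including those with $a=b$. At each application, preserve all earlier relations and the points occurring in them. We obtain disjoint handles attached inside $O_n$, with total volume less than $2^{-n}$. The handle for $(a,b)$ contains the ball of radius $2$ about a point $z(a,b)$ satisfying
$$\big\|\Psi_{1/n}(z(a,b))-\tfrac12\Psi_{1/n}(a)-\tfrac12\Psi_{1/n}(b)\big\|_2<2^{-n}/A_n.\tag{10}$$
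Call the resulting manifold $M_{n+1}$. Let $O_{n+1}$ consist of small balls, of radius less than $1$, centered at the points $z(a,b)$. Then $K_n\subseteq\operatorname{int}K_{n+1}$, and the distance from $K_n$ to $O_{n+1}$ is at least $1$.

The increasing union $M=\bigcup K_n$ is a connected manifold of finite volume. It is complete, since a path leaving every compact set crosses infinitely many layers of width at least $1$. The set $S_n$ lies in $K_{n+1}\setminus K_n$, and $\bigcup Y_n$ is dense in $M$.

By Lemma 2.1, all the relations (9) and (10) hold in $M$ with $\le$ in place of $<$. Since $P_h$ is a contraction, they remain true when $\Psi_{1/n}$ is replaced by $\Psi_s$ with $s\ge1/n$.

Fix $s>0$ and define the closed set
$$\mathcal C=\{f\in L^2(M):\operatorname{dist}(f,\Psi_s(S_n))\to0\}.$$
By (10), $\mathcal C$ contains the midpoint of any two of its elements, so it is convex.

Let $n\ge1/s$ and $x\in S_n$. Set $x_n=x$ and $x_{j+1}=z(x_j,x_j)$ for $j\ge n$. By (10), $\Psi_s(x_j)$ converges to an element of $\mathcal C$ within $2^{1-n}/A_n$ of $\Psi_s(x)$. Together with (9), this shows that $\Psi_s(Y_n)$ lies within $1/n+2^{1-n}$ of the affine hull of $\mathcal C$. The sets $Y_n$ increase to a dense set, so
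$$\Psi_s(M)\subseteq\overline{\operatorname{aff}}\,\mathcal C.\tag{11}$$

Now write $F=L\circ\Psi_s$, with $L\colon L^2(M)\to\mathbb R^m$ bounded and linear. The convex set $L(\mathcal C)$ lies in $\overline{F(M)}$. By (11), it has the same affine hull as $F(M)$. Its relative interior $I$ is non-empty, which proves the first assertion.

Every point of $I$ is a limit of values $F(x_n)$ with $x_n\in S_n$. These values lie in the affine hull, in which $I$ is open, so they eventually belong to $I$. Hence $F^{-1}(I)$ is a non-empty open set, and each of its points has the property in the second assertion. ∎

**Remark 5.3.** On this manifold, $\Phi_t$ is an embedding by Theorem 3.3. It is not proper for any $t$, since $\Phi_{2s}(x_j)$ converges along the divergent sequences constructed above. Thus properness, which [8] proves under bounded geometry, does not extend to all complete manifolds.

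## 6 A Critical Scale for Local Lower Bounds

The proof of (7) is by compactness and supplies no constant. We now examine whether a constant can be obtained from the geometry near $y$.

We use the observability inequality of Lebeau and Robbiano [10]. For a closed manifold $N$, a non-empty open set $V\subseteq N$ and $T_0>0$, there is $C$ such that
$$\|P_{T_0}f\|_2^2\le C\int_0^{T_0}\!\!\int_V|P_\sigma f|^2\,dvol\,d\sigma\qquad\text{for all } f\in L^2(N).\tag{12}$$

**Lemma 6.1.** *Let $N$ be closed, $y\in N$ and $T>0$. For all sufficiently small $r>0$, $\Psi_T(y)$ lies in the closed convex hull of*
$$\{\Psi_\sigma(a):0<\sigma\le T,\ a\notin\bar B(y,r)\}.$$

*Proof.* Fix small concentric balls $V\Subset V'$ with $y\notin\overline{V'}$. Take $r$ so small that $B=\bar B(y,r)$ is disjoint from $V'$.

Suppose that the conclusion fails. By the Hahn–Banach theorem, after subtracting a constant, there is $f\in L^2(N)$ such that $u(\sigma)=P_\sigma f$ satisfies
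$$u\ge0\ \text{ on }(0,T]\times(N\setminus B),\qquad u(T,y)<0.$$
Let $\mu=\inf_Vu(T/2)\ge0$. The parabolic Harnack inequality [12] in $V'$ gives $u\le C\mu$ on $[T/8,T/4]\times V$. Applying (12) on this time interval, we obtain
$$\|u(T/2)\|_2\le\|u(T/4)\|_2\le C'\mu,$$
where $C'$ is independent of $r$ and $f$. Therefore,
$$u(T,y)=\int_Nk_{T/2}(y,x)\,u(T/2,x)\,dvol(x)\ge\mu\Big(vol(V)\min k_{T/2}-C'\,vol(B)^{1/2}\max k_{T/2}\Big).$$
The right side is non-negative for small $r$, a contradiction. ∎

**Proposition 6.2.** *Let $N$ be a closed manifold of dimension $d\ge2$, let $y\in N$ and let $t>0$. There is $r>0$ with the following property. For every $\delta>0$, attaching finitely many handles outside $\bar B(y,r)$ produces a closed manifold with a point $z$ such that*
$$d_g(y,z)>1/\delta\qquad\text{and}\qquad\|\Phi_t(z)-\Phi_t(y)\|<\delta.$$

*Proof.* Put $s=t/2$ and $T=s/(2\gamma)$, and take $r$ from Lemma 6.1. Let $\eta>0$. Apply $P_{s-T}$ to a convex combination approximating $\Psi_T(y)$, and approximate its weights by dyadic rationals. This gives a relation
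$$\Big\|\Psi_s(y)-2^{-q}\sum_{i=1}^{2^q}\Psi_{s-\tau_i}(a_i)\Big\|_2<\eta,$$
where $0\le\tau_i<T$ and $a_i\notin\bar B(y,r)$. Repetitions are allowed.

We apply Proposition 4.2 repeatedly, with tolerance $\eta/(q+1)$. All handles are attached outside $\bar B(y,r)$, and all earlier relations are preserved. First take $a=b=a_i$ and $\tau=\tau_i$. This produces points $z_i$ for which $\Psi_s(z_i)$ approximates $\Psi_{s-\tau_i}(a_i)$. Then take $\tau=0$ and combine the points in pairs, for $q$ rounds, until a single point $z$ remains.

In the final manifold, the triangle inequality gives $\|\Psi_s(z)-\Psi_s(y)\|_2<2\eta$. The last handle ensures that $d_g(y,z)\ge1/\eta$. By (1),
$$\|\Phi_t(z)-\Phi_t(y)\|\le 2\eta/\sqrt{et}.$$
Taking $\eta$ small completes the proof. ∎

Define $\omega_d(r,t)$ to be the infimum of $\|\Phi_t(z)-\Phi_t(y)\|$ over all closed $d$-manifolds, all points $y$ for which $B(y,r)$ is isometric to a Euclidean ball of radius $r$, and all $z\notin B(y,r)$.

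**Theorem 6.3.** *For each $d\ge2$, there is $\kappa_d\in(0,\infty)$ such that*
$$\omega_d(r,t)>0\ \text{ if }t<\kappa_dr^2,\qquad\omega_d(r,t)=0\ \text{ if }t>\kappa_dr^2.$$

*Proof.* Rescaling the metric gives $\omega_d(r,t)=r^{-1-d/2}\omega_d(1,t/r^2)$. By fact (i), $\omega_d(1,t)$ is non-increasing in $t$. Proposition 6.2, applied to a flat torus, shows that it vanishes for some finite $t$.

It remains to prove positivity for small $t$. Fix a smooth vector field $X$, compactly supported in the Euclidean unit ball, such that $\varphi=-\operatorname{div}X$ equals $1$ at the center. Transplant $X$ to $B(y,1)$. For $z\notin B(y,1)$, integration by parts and (2) give
$$\|X\|\,\|\Phi_t(y)-\Phi_t(z)\|\ge P_t\varphi(y)-P_t\varphi(z)\ge1-2t\|\Delta\varphi\|_\infty.$$
Neither $\|X\|$ nor $\|\Delta\varphi\|_\infty$ depends on the manifold, so the claim follows. ∎

## 7 Summary and Discussion

The gradient-field representation is an embedding at every scale on every connected Riemannian manifold. In dimension $d\ge2$, this statement cannot be strengthened to a finite-dimensional one, even for complete manifolds of finite volume. Nor can it be made uniform in terms of a Euclidean ball of radius $r$ once $t>\kappa_dr^2$. Proposition 6.2 also explains why the proof of Theorem 3.3 has to be global. Any prescribed accuracy of imitation is attainable on some manifold, and only an infinite sequence of improving imitations within one manifold is impossible.

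We have not determined $\kappa_d$ or the behavior at $t=\kappa_dr^2$. The manifold of Theorem 5.2 has infinitely many handles, and our construction does not control its curvature. It is not Feller, since the elements of $\mathcal C$ have integral $1$. By Hsu's theorem [9], its Ricci curvature therefore has no lower bound quadratic in the distance from a point. We do not know whether such an example exists with finite topological type, or with Ricci curvature just beyond that threshold.

## A Appendix

We use the notation of Section 4. Choose $\rho_0>0$ so small that $d_g(a,b)>10\rho_0$ and all balls of radius $10\rho_0$ in $N$ are $2$-bi-Lipschitz to Euclidean balls in normal coordinates. Let $D_\rho=\{r<\rho\}\subseteq N_\varepsilon$, including both halves of the handle. Unless indicated otherwise, $c$ and $C$ denote positive constants depending only on $d$.

Away from the waist, $|\nabla r|=1$, and the Laplacian of $r$ satisfies:

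- $\Delta r=(d-1)/\varepsilon$ for $-\varepsilon\ell+\varepsilon\le r\le0$;
- $\Delta r\ge c/\varepsilon$ for $0\le r\le\varepsilon$;
- $\Delta r=(d-1)/r+O(r)$ for $\varepsilon\le r\le2\rho_0$, uniformly in $\varepsilon$.

After decreasing $\rho_0$ if necessary, we therefore have
$$\Delta r\ge c/\rho\quad\text{on }\{-\varepsilon\ell+\varepsilon\le r<2\rho\},\qquad\varepsilon\le\rho\le\rho_0.\tag{13}$$

### A.1 A Uniform Heat Kernel Bound

**Lemma A.1.** *There is $\gamma=\gamma(d)\ge1$ such that, for each $s>\gamma\tau$,*
$$\limsup_{\varepsilon\to0}\ \sup_{x,x'\in N_\varepsilon}k^\varepsilon_s(x,x')<\infty.$$

*Proof.* We first show that, for smooth $u$ on $N_\varepsilon$ and $6\varepsilon\le\rho\le\rho_0$,
$$\|u\|_2^2\le C\rho^2\|\nabla u\|^2+C\rho^{-d}\|u\|_1^2.\tag{14}$$

Cover $N_\varepsilon\setminus D_\rho$ by balls of radius $\rho/4$, centered in that set and with bounded overlap. They lie in the unmodified part of $N$. Summing the Poincaré inequalities on these balls bounds $\int_{N_\varepsilon\setminus D_\rho}u^2$ by the right side of (14).

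Next, let $w$ be supported in $D_{2\rho}$. Replacing $\beta(x)$ by $e^{|x|}$ changes the metric by a bounded factor and makes (13) valid up to the waist. In this metric, the divergence theorem on either half of $D_{2\rho}$ gives
$$\int w^2\Delta r+2\int w\,\partial_rw=-\int_{\rm waist}w^2\le0.$$
Hence $\|w\|_2\le C\rho\|\nabla w\|$, in both metrics. Take $w=\zeta u$, where $\zeta$ is a cutoff equal to $1$ on $D_\rho$, supported in $D_{2\rho}$, with gradient at most $2/\rho$. Then
$$\int_{D_\rho}u^2\le C\rho^2\|\nabla u\|^2+C\int_{N_\varepsilon\setminus D_\rho}u^2,$$
which proves (14).

We now follow Nash's method [13]. Fix $x\in N_\varepsilon$ and put $Q(s)=\|k_s^\varepsilon(\cdot,x)\|_2^2=k^\varepsilon_{2s}(x,x)$. By (14), $Q\le-C\rho^2Q'+C\rho^{-d}$. Thus, for a fixed $C_1=C_1(d)$,
$$Q(s+h)\le C_1\rho^{-d}+e^{-h/(C_1\rho^2)}Q(s).\tag{15}$$

Balls of radius $\rho_*=c\,\varepsilon e^{-\ell}$ in $N_\varepsilon$ are uniformly bi-Lipschitz to Euclidean balls. Hence (3) gives $Q(\rho_*^2)\le C\varepsilon^{-d}e^{d\ell}$. Applying (15) with $\rho=6\varepsilon$, we reach $Q\le2C_1(6\varepsilon)^{-d}$ by time $C\varepsilon^2\ell$.

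Whenever $Q\le2C_1\rho^{-d}$ and $2\rho\le\rho_0$, inequality (15) with $2\rho$ in place of $\rho$ gives $Q\le2C_1(2\rho)^{-d}$ after a further time $C\rho^2$. Summing these times, we obtain, for any fixed $\rho\le\rho_0$ and all small $\varepsilon$,
$$Q(s)\le C\rho^{-d}\qquad\text{for }s\ge C(\varepsilon^2\ell+\rho^2).$$
Finally, $\varepsilon^2\ell\to(d-1)\tau$, the radius $\rho$ is arbitrary, and $k^\varepsilon_{2s}(x,x')^2\le k^\varepsilon_{2s}(x,x)\,k^\varepsilon_{2s}(x',x')$. The lemma follows. ∎

### A.2 Proof of Lemma 4.1

Assertion (1) follows from Lemma 2.1 applied to $N\setminus\{a,b\}$, which has the same heat kernel as $N$. For fixed $x$, the convergence is locally uniform in $(s,x')$.

For (2), let $X$ be the diffusion with generator $\Delta$ on $N_\varepsilon$, started at $z_\varepsilon$. Let $\sigma_\rho$ be its exit time from $D_\rho$.

On $D_0$, the signed distance from the waist, divided by $\varepsilon$, is the one-dimensional diffusion $\xi$ with generator
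$$\partial_x^2+(d-1)\frac{\beta'}{\beta}\,\partial_x,$$
run at speed $\varepsilon^{-2}$. The law of $\xi$ does not depend on $\varepsilon$. It is symmetric and transient, with outward drift $d-1$ outside $[-1,1]$, so $|\xi_h|/h\to d-1$ almost surely. Its hitting time of $\{\pm\ell\}$ is therefore asymptotic to $\ell/(d-1)$. Consequently, $\sigma_0\to\tau$ in probability, and $X$ leaves $D_0$ on each side with probability $1/2$.

Fix $0<\rho\le\min(\rho_0,1)$. After $\sigma_0$, and until $X$ leaves $D_\rho$ or reaches $\{r=-\varepsilon\ell+\varepsilon\}$, Itô's formula and (13) give
$$r(X_{\sigma_0+h})\ge\sqrt2\,B_h+ch/\rho,$$
where $B$ is a standard Brownian motion. Hence $X$ leaves $D_\rho$ by time $\sigma_0+\sqrt\rho$, without changing sides, except on an event of probability at most
$$\mathbb P\Big(\min_{h\le1}\sqrt2B_h\le-\varepsilon\ell+\varepsilon\Big)+\mathbb P\Big(\sqrt2B_{\sqrt\rho}+c/\sqrt\rho\le\rho\Big).$$
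The first term tends to zero with $\varepsilon$, because $\varepsilon\ell\to\infty$. The second tends to zero with $\rho$.

Fix $x\in N\setminus\{a,b\}$, and take $\rho$ so small that a fixed ball about $x$ is disjoint from $\overline{D_\rho}$. By the strong Markov property,
$$k_s^\varepsilon(z_\varepsilon,x)=\mathbb E\big[k^\varepsilon_{s-\sigma_\rho}(X_{\sigma_\rho},x);\ \sigma_\rho<s\big].$$
The integrand is bounded independently of $\varepsilon$ and $\rho$. Indeed, for $x'\in\partial D_\rho$, the function $k^\varepsilon_h(x',\cdot)$, extended by zero for $h\le0$, solves the heat equation on the fixed ball, so (3) applies.

By (1), $k^\varepsilon_h(x',x)\to k_h(x',x)$ uniformly for $x'\in\partial D_\rho$ and $h$ in compact subsets of $(0,\infty)$. Letting first $\varepsilon\to0$ and then $\rho\to0$, and using the continuity of $k$, we obtain
$$k^\varepsilon_s(z_\varepsilon,x)\to\tfrac12\big(k_{s-\tau}(a,x)+k_{s-\tau}(b,x)\big)\qquad(s>\tau).$$
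This proves (2).

For (3), write
$$k^\varepsilon_{2s}(z_\varepsilon,z_\varepsilon)=\int_{N_\varepsilon}k^\varepsilon_s(x,z_\varepsilon)^2\,dvol(x).$$
If $s>\gamma\tau$, the integrand is uniformly bounded for small $\varepsilon$ by Lemma A.1. The handle has volume tending to zero, and on the rest of the manifold the integrand converges pointwise to $m_s^2$ by (2). Bounded convergence gives (3). ∎
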